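\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Acal}{{\mathcal A}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Dcal}{{\mathcal D}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Lcal}{{\mathcal L}}
\newcommand{\Mcal}{{\mathcal M}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{assum}[lem]{Assumption}
\newtheorem{theorem}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{remark}[lem]{Remark}
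\numberwithin{equation}{section}
\numberwithin{lem}{section}

\title{A Square-Root Law for Transaction Costs in Rank-Based Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider optimal consumption and investment in a rank-based equity market when trades incur a small proportional cost $\eps$. The ranked coefficients are bounded, Lipschitz and uniformly elliptic, utility is power or logarithmic, and open market constraints are allowed. Our main result is that the value function drops by $\Gamma\sqrt\eps+o(\sqrt\eps)$, where $\Gamma$ is an expected integral against the collision local times of adjacent ranks. It holds for any fixed number of stocks, with correlated returns and in the presence of triple collisions. In first-order models $\Gamma>0$ unless all ranked Merton fractions agree, so the classical $\eps^{2/3}$ law fails. Buffer rules, which spread a change of position over a range of capitalization gaps of order $\sqrt\eps$, are asymptotically optimal. The cost per unit of local time and the buffers are found in closed form when (a) returns are uncorrelated or (b) the covariance matrix is permutation invariant and the investor is unconstrained.
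\end{abstract}

\section{Introduction}
We consider an investor who trades a risk-free asset and $d$ stocks whose returns depend on their capitalization ranks, and who pays a fraction $\eps$ of the value of every stock trade. The value function is
\begin{equation}\label{eqn:value}
v^\eps=\sup_{(\varphi,c)\in\Acal^\eps}J(\varphi,c),\qquad J(\varphi,c)=\E\bigg[\int_0^Te^{-\beta t}U\big(c(t)\big)dt+U\big(V(T)\big)\bigg],
\end{equation}
where $\varphi$ is the vector of share holdings, $c$ is consumption and $V$ is wealth (see Section~\ref{sec:problem}). The case $\eps=0$ was studied by Itkin \cite{itkin2025consumption}, who proved a verification theorem for an HJB equation with Neumann boundary conditions. In first-order models he found that it is optimal to assign Merton's fractions to ranks instead of names, and that this remains so in an \emph{open market} \cite{karatzas2021open}, where only certain ranks may be held.

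This strategy is hard to implement. Whenever two stocks with different fractions exchange ranks it moves a non-negligible part of wealth from one to the other, and each exchange is followed at once by infinitely many more. The holdings are not even semimartingales. This is typical of the rank-based portfolios of stochastic portfolio theory \cite{fernholz2002stochastic}, and it is why they are left as an open problem in the price impact theory of \cite[Remark~4.3]{itkin2025impact}. Their trading costs have been measured empirically \cite{ruf2020impact}, and buy/hold spreads around rank cutoffs are known to reduce costs in practice \cite{novymarx2016taxonomy}. We ask how much of the frictionless value survives, and how one should trade at a change of rank.

The theory of small transaction costs does not answer these questions. For the problem of Davis and Norman \cite{davis1990portfolio} and its extensions the loss is of order $\eps^{2/3}$ \cite{janecek2004asymptotic,rogers2004why,shreve1994optimal,soner2013homogenization}. With several stocks its coefficient comes from an ergodic control problem which in general has no explicit solution \cite{cai2017asymptotic,possamai2015homogenization}. These results need the frictionless portfolio to be a continuous It\^o process. Rougher targets have recently been tracked under quadratic costs \cite{nutz2026convergence} and, in the case of fractional Brownian motion, under proportional costs \cite{autran2026singular}. A loss of order $\sqrt\eps$ is known to occur for one stock when a portfolio constraint binds \cite{liu2013portfolio}, but there it accrues steadily in time and the target does not jump.

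Our main result, Theorem~\ref{thm:main}, applies to every rank-based model with bounded, Lipschitz and uniformly elliptic ranked coefficients, to every constant relative risk aversion $\gamma>0$ and to every open market. It states that
\begin{equation}\label{eqn:intro}
v^\eps=v^0-\sqrt\eps\,\sum_{k=1}^{d-1}\E\bigg[\int_0^TG(t)\,\kappa_k(t)\,d\Lambda_k(t)\bigg]+o(\sqrt\eps).
\end{equation}
Here $\Lambda_k$ is the collision local time of ranks $k$ and $k+1$, and $G$ is frictionless optimal wealth multiplied by its marginal utility. The rate $\kappa_k$ is the value of a control problem driven by a single Brownian motion. It is comparable to $|\wt\pi^*_k-\wt\pi^*_{k+1}|^{3/2}$, where $\wt\pi^*$ denotes the frictionless ranked fractions. The theorem also provides asymptotically optimal strategies. Thus the leading cost is governed by the same local times that are used to calibrate rank-based models \cite[Chapter~5.4]{fernholz2002stochastic}.

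In Section~\ref{sec:explicit} we compute the rates. For instance, if the investor is unconstrained and the covariance matrix is permutation invariant, then
\[
\kappa_k=\tfrac{\boldsymbol\pi}{4}\sqrt\gamma\,|\wt\pi^*_k-\wt\pi^*_{k+1}|^{3/2},\qquad \boldsymbol\pi=3.14\dots,
\]
and for an unconstrained investor this expression is an upper bound under any covariance matrix. At the edge of an open market with uncorrelated returns, the optimal rule sells a departing stock at once and buys its replacement gradually.

On the mathematical side, the fast variable is the rescaled gap between two stocks. It is null recurrent, so ergodic averaging is replaced by a decomposition into excursions. We do not exclude triple collisions. They lie on the edges of the ranked state space, where smoothness of the frictionless value function cannot be taken for granted. We therefore do not assume a classical solution as in \cite{itkin2025consumption}. We construct a solution whose second derivatives may blow up at the edges, at a rate that turns out to be harmless. Throughout, $d$ and $T$ are fixed as $\eps\to0$. We give no rate for the remainder in \eqref{eqn:intro}, and we do not treat long-only or fully invested constraints.

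Section~\ref{sec:problem} sets up the market and the control problem, and Section~\ref{sec:frictionless} treats the frictionless case. The expansion is motivated in Section~\ref{sec:heuristic}, the rates $\kappa_k$ are constructed in Section~\ref{sec:cell} and the main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:explicit} contains the explicit solutions and the application to first-order models.

\paragraph{Notation} Let $d\ge2$ and $D_\ge=\{y\in\R^d:y_1\ge\dots\ge y_d\}$. The decreasing rearrangement of $z\in\R^d$ is $z_{()}$, and $\Rcal_i(z)$ is the rank of $z_i$, with ties resolved in favor of the smaller index. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the Euclidean norm and $\mathbf e_k$ for the unit vectors. A \emph{pair} is $\alpha=(i,j)$ with $i<j$, and $z_\alpha=z_i-z_j$. The symmetric Lipschitz function
\[
\rho(z)=1\wedge\min_{\alpha\ne\alpha'}\|(z_\alpha,z_{\alpha'})\|
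\]
vanishes exactly where at least two pairs collide; for $d=2$ it equals one. Constants $C$ may change from line to line and depend only on the model, the preferences and the initial values.

\section{The consumption-investment problem}\label{sec:problem}
\subsection{Financial market}
The risk-free rate is $r\in\R$. The stocks have capitalizations $X=(X_1,\dots,X_d)$, which also serve as prices. We set $Z_i=\log X_i$ and $Y=Z_{()}$. As in \cite{itkin2025consumption}, but in logarithmic coordinates,
\begin{equation}\label{eqn:X}
\frac{dX_i(t)}{X_i(t)}=\mu_i(t)dt+\sum_{j=1}^d\sigma_{ij}(t)dW_j(t),\qquad \mu_i=\wt\mu_{\Rcal_i(Z)}(t,Y),\quad\sigma_{ij}=\wt\sigma_{\Rcal_i(Z)\Rcal_j(Z)}(t,Y).
\end{equation}
We write $a=\sigma\sigma^\top$, $\wt a=\wt\sigma\wt\sigma^\top$ and $\wt b=\wt\mu-\frac12\diag(\wt a)$. The following is assumed throughout.
\begin{assum}\label{assum:coefficients}
The functions $\wt\mu$ and $\wt\sigma$ are bounded and Lipschitz on $[0,T]\times D_\ge$, and $\wt a\ge c_0\,\mathrm{Id}$ for some $c_0>0$.
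\end{assum}
Weak solutions exist by \cite[Proposition~2.3]{itkin2025consumption}. We fix any one of them, with deterministic $X(0)$, on a filtration $(\Fcal_t)$ satisfying the usual conditions. Uniqueness is not needed.

\subsection{Collisions of market capitalizations}
Each gap $Z_\alpha$ has bounded drift, and its variance rate is bounded above and away from zero. In particular it spends no time at zero. Its local time is $L_\alpha=|Z_\alpha|-|Z_\alpha(0)|-\int_0^\cdot\sign(Z_\alpha)dZ_\alpha$. The next lemma, in the spirit of \cite{reiman1988boundary} and \cite[Lemma~1]{ichiba2011hybrid}, is all we need to know about multiple collisions.

\begin{lem}\label{lem:multiple}
The variable $\int_0^Tdt/\rho(Z(t))$ has moments of all orders, and no $dL_\alpha$ charges $\{\rho(Z)=0\}$.
\end{lem}
\begin{proof}
For $\alpha\ne\alpha'$ the planar process $x=(Z_\alpha,Z_{\alpha'})$ has bounded coefficients and is uniformly elliptic. For $\iota\in(0,1)$ the function $f=(\|\cdot\|^2+\iota^2)^{1/2}$ is convex and $1$-Lipschitz, with Laplacian at least $1/f$. It\^o's formula gives $\int_0^Tdt/f(x)\le C(1+\|x(T)-x(0)\|+|\Mcal(T)|)$ for a martingale with $\langle\Mcal\rangle(T)\le C$. The first claim follows by monotone convergence as $\iota\to0$.

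Next take a smooth $\psi:\R^2\to[0,1]$, supported in the unit ball, with $\psi(0)=1$. The process $|Z_\alpha|\psi(x/\iota)$ is bounded by $\iota$. Its finite variation part is $\psi(x/\iota)dL_\alpha$ plus a drift bounded by $C\iota^{-1}1_{\{\|x\|\le\iota\}}$. Hence
\[
\E\int_0^T1_{\{x=0\}}dL_\alpha\le\iota+C\,\E\int_0^T\|x\|^{-1}1_{\{\|x\|\le\iota\}}dt,
\]
which tends to zero with $\iota$.
\end{proof}

The collision local time of ranks $k$ and $k+1$ is
\[
\Lambda_k(t)=\sum_{\alpha=(i,j)}\int_0^t1_{\{\Rcal_i(Z)\wedge\Rcal_j(Z)=k\}}dL_\alpha,\qquad k=1,\dots,d-1.
\]
By Lemma~\ref{lem:multiple} and the occupation times formula, $Y_k-Y_l$ has no local time at zero when $l>k+1$. So, with $\Lambda_0=\Lambda_d=0$, \cite[Theorem~2.5]{banner2008local} shows that
\begin{equation}\label{eqn:ranked}
Y_k-\int_0^\cdot\wt b_k(t,Y)dt-\tfrac12(\Lambda_k-\Lambda_{k-1})\quad\text{is a martingale.}
\end{equation}

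Given $\delta>0$, the \emph{episodes} of a pair $\alpha$ are the following successive intervals $[\tau,\tau^+)$. The time $\tau$ is the first zero of $Z_\alpha$ after the previous episode, and $\tau^+$ is the next time at which $|Z_\alpha|=\delta$, with $\tau^+=\infty$ if this does not happen by time $T$. Every zero of $Z_\alpha$ lies in an episode. Let $n_\alpha(t)$ count the episodes begun by time $t$. The next lemma is a version of L\'evy's downcrossing theorem.

\begin{lem}\label{lem:count}
As $\delta\to0$, all moments of $\sup_{t\le T}|\delta n_\alpha(t)-L_\alpha(t)|$ tend to zero. If $F$ is a measurable process with $\sup|F|\in L^2$ which is a.s.\ continuous at $dL_\alpha$-a.e.\ time, then $\delta\sum_\tau F(\tau)\to\int_0^TFdL_\alpha$ in $L^1$, the sum being over the episodes of $\alpha$.
\end{lem}
\begin{proof}
Let $E$ be the union of the episodes. Adding up Tanaka's formula over them gives
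\begin{equation}\label{eqn:downcrossing}
\bigg|\delta n_\alpha(t)-L_\alpha(t)-\int_0^t1_E\sign(Z_\alpha)dZ_\alpha\bigg|\le\delta.
\end{equation}
Since $E\subset\{|Z_\alpha|\le\delta\}$, its Lebesgue measure tends to zero, and the Burkholder--Davis--Gundy inequality proves the first claim. Thus $\delta\,dn_\alpha\to dL_\alpha$ weakly in probability. The second claim follows by uniform integrability.
\end{proof}

\subsection{The stochastic optimal control problem}
Fix $\beta,\gamma>0$, and let $U(x)=x^{1-\gamma}/(1-\gamma)$ for $\gamma\ne1$ and $U=\log$ for $\gamma=1$. Fix a nonempty set $I\subset\{1,\dots,d\}$ of investable ranks and put
\[
A=\{p\in\R^d:p_k=0\text{ for }k\notin I\}.
\]
The unconstrained problem corresponds to $I=\{1,\dots,d\}$.

For $\eps>0$, a strategy consists of an adapted c\`adl\`ag process $\varphi$ of finite variation with $\varphi(0-)=\varphi(T)=0$ and a progressively measurable, integrable consumption rate $c\ge0$. Wealth starts at $V(0-)=w>0$ and satisfies
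\[
dV=\varphi^\top dX+r(V-\varphi^\top X)dt-c\,dt-\eps\sum_{i=1}^dX_i|d\varphi_i|.
\]
The strategy belongs to $\Acal^\eps$ if, almost surely, $\inf_tV(t)>0$ and $\varphi_i(t)=0$ for a.e.\ $t$ with $\Rcal_i(Z(t))\notin I$. Its portfolio weights and turnover are
\[
\pi_i=\frac{\varphi_iX_i}{V},\qquad dK=\frac1{V_-}\sum_{i=1}^dX_i|d\varphi_i|,\quad K(0-)=0.
\]
The set $\Acal^0$ is defined in the same way, except that $\varphi$ may be any progressively measurable $X$-integrable process; we then read $\eps K$ as zero. This defines \eqref{eqn:value} for all $\eps\ge0$. The proof of Lemma~\ref{lem:loss} shows that $J$ is well defined in $[-\infty,\infty)$.

\section{The frictionless problem}\label{sec:frictionless}
\subsection{The HJB equation}
For $\gamma\ne1$, substituting $e^{g(t,y)}U(w)$ into the HJB equation and Neumann conditions of \cite{itkin2025consumption} leads to
\begin{equation}\label{eqn:HJB}
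\begin{cases}
\partial_tg+\frac12\tr(\wt a\nabla^2g)+H(t,y,g,\nabla g)=0,\qquad g(T,\cdot)=0,\\
\partial_{y_k}g=\partial_{y_{k+1}}g\quad\text{on }\{y_k=y_{k+1}\},
\end{cases}
\end{equation}
where
\[
H(t,y,g,q)=\wt b^\top q+\tfrac12q^\top\wt aq+(1-\gamma)\Big(r+\max_{p\in A}\big\{p^\top(\wt\mu-r\mathbf 1_d+\wt aq)-\tfrac\gamma2p^\top\wt ap\big\}\Big)+\gamma e^{-(\beta t+g)/\gamma}.
\]
We use the same equation for $\gamma=1$, where it is solved by $e^{g}=1+\int_t^Te^{-\beta u}du$.

\begin{prop}\label{prop:HJB}
There is a bounded continuous function $g$ on $[0,T]\times D_\ge$ which, on the set $\{\rho(y)>0\}$, is of class $C^{1,2}$, solves \eqref{eqn:HJB} and satisfies
\begin{equation}\label{eqn:estimates}
\|\nabla g\|\le C,\qquad|\partial_tg|+\|\nabla^2g\|\le\frac C\rho,\qquad\|\nabla g(t,y)-\nabla g(t',y')\|\le C\,\frac{\|y-y'\|+|t-t'|^{1/2}}{\rho(y)}.
\end{equation}
\end{prop}
\begin{proof}
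Extend $\wt\mu$ and $\wt a$ to $\R^{1+d}$ by projection onto $[0,T]\times D_\ge$, and mollify them at scale $1/n$. Take a smooth, convex, nonincreasing $\phi$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. For large $n$ the set
\[
O_n=\Big\{y:\phi(n^2-\|y\|^2)+\textstyle\sum_{k<d}\phi\big(n(y_k-y_{k+1})\big)<1\Big\}
\]
is bounded, smooth and convex. Near any point with $\rho>0$ it eventually agrees with the interior of $D_\ge$. Consider the mollified equation on $[-1,T]\times O_n$ with zero terminal and Neumann data. By semilinear parabolic theory \cite[Chapter~7]{lunardi1995analytic}, it has a classical solution $g$, smooth for $t<T$, which extends backward in time as long as $g$ and $\nabla g$ stay bounded. We bound both uniformly in $n$.

Comparison with $\pm C(T-t)$ gives $|g|\le C_0$. For the gradient we use Bernstein's method. Put $Q=(1+\|\nabla g\|^2)^{1/2}$ and $\Lcal=\partial_t+\frac12\tr(\wt a\nabla^2)+H_q^\top\nabla$. Along the solution, $|H|+\|H_y\|+Q\|H_q\|\le CQ^2$ and $|H_g|\le C$. The matrix $(\nabla^2g)^2-\nabla Q\nabla Q^\top$ is positive semidefinite, so differentiating the equation gives
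\[
\Lcal Q\ge\frac{c_0}{2Q}\big(\|\nabla^2g\|^2-\|\nabla Q\|^2\big)-C\|\nabla^2g\|-CQ^2\ge-\frac{c_0}{2Q}\|\nabla Q\|^2-C_1Q^2.
\]
Also $\Lcal g\ge-CQ^2$. Hence $\psi=e^{\lambda(g+C_0)}\ge1$ satisfies, for a large fixed $\lambda$,
\[
\Lcal\psi\ge\psi\big(\tfrac{c_0}2\lambda^2(Q^2-1)-C\lambda Q^2\big)\ge(C_1+1)Q^2-C.
\]
Suppose $Q+\psi$ attains its maximum at a time $t<T$. On $\partial O_n$ its outward normal derivative is nonpositive, by convexity and the Neumann condition. So even if the maximum is on the boundary, the spatial gradient vanishes there and the Hessian is negative semidefinite. At the maximum we thus have $\|\nabla Q\|=\|\nabla\psi\|\le CQ$ and $0\ge\Lcal(Q+\psi)\ge Q^2-CQ-C$. Since $Q=1$ at time $T$, it follows that $Q\le C$ everywhere.

Now fix $(t_0,y_0)$ with $\rho(y_0)>0$, and let $l$ be a small fixed multiple of $\rho(y_0)$. For large $n$, the ball of radius $l$ about $y_0$ meets $\partial O_n$ in at most one flat piece. Test the equation against a smooth probability density supported in $O_n$, in a ball of radius comparable to $l$ near $y_0$. One integration by parts shows that the resulting average of $g$ has time derivative at most $C/l$ in absolute value. Therefore
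\[
(t,x)\mapsto\big(g(t_0+l^2t,y_0+lx)-g(t_0,y_0)\big)/l
\]
is bounded on its part of the unit cylinder. It solves a uniformly parabolic equation with Lipschitz leading coefficients and bounded right-hand side $-lH$. Local $L^p$ estimates, valid up to a flat Neumann boundary and up to the terminal time, bound its gradient in a H\"older norm. Schauder estimates then bound it in a parabolic $C^{2+\vartheta}$ norm, $\vartheta\in(0,1)$, on a smaller cylinder \cite[Chapters~IV and~VII]{lieberman1996second}. Scaling back gives \eqref{eqn:estimates}, the last inequality being trivial for points outside the smaller cylinder. We conclude by taking a convergent subsequence in $n$. The limit is Lipschitz in $y$, so it extends continuously to $\{\rho=0\}$.
\end{proof}

We fix such a $g$ and set $\nabla g=0$ on $\{\rho=0\}$. Let $\wt\pi^*(t,y)\in A$ be the maximizer in $H$ at $q=\nabla g$. With a subscript $I$ denoting restriction to the ranks in $I$,
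\[
\wt\pi^*_I=\tfrac1\gamma(\wt a_I)^{-1}(\wt\mu-r\mathbf 1_d+\wt a\nabla g)_I.
\]
This function is bounded, and \eqref{eqn:estimates} gives, for $\delta\le1$,
\begin{equation}\label{eqn:modulus}
|\wt\pi^*(t,y)-\wt\pi^*(t',y')|\le\frac{C\delta}{\rho(y)+\delta}\qquad\text{if }\|y-y'\|^2+|t-t'|\le\delta^2.
\end{equation}
Let $V^*$ be the frictionless wealth generated by the weights $\pi^*_i=\wt\pi^*_{\Rcal_i(Z)}(t,Y)$ and the consumption $c^*=\chi V^*$, where $\chi=e^{-(\beta t+g(t,Y))/\gamma}$. Finally, set
\[
G(t)=e^{g(t,Y(t))}V^*(t)^{1-\gamma}.
\]

\subsection{Utility loss}
For an admissible strategy define its relative wealth $N=V/V^*$ and its \emph{cost process}
\[
d\Ccal=\tfrac\gamma2(\pi-\pi^*)^\top a(\pi-\pi^*)dt+\eps\,dK,\qquad\Ccal(0-)=0.
\]
We call the first term the displacement cost. Write $\overline U=U-U(1)$, so that $\overline U(x)<x-1$ for $x\ne1$.

\begin{lem}\label{lem:loss}
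The strategy $(\pi^*,c^*)$ is optimal for $\eps=0$. Moreover, the following hold.
\begin{enumerate}[label=\upshape(\alph*)]
\item Let $(\varphi,c)\in\Acal^\eps$, $\iota\in(0,1)$ and $\varsigma=T\wedge\inf\{t:|\log N(t)|\ge\iota\}$. Then $v^0-J(\varphi,c)$ is at least as large as both
\[
\E\Big[G(\varsigma)\big(N(\varsigma)-1-\overline U(N(\varsigma))\big)\Big]\qquad\text{and}\qquad\E\int_{[0,\varsigma]}GN_-^{1-\gamma}d\Ccal.
\]
\item Consider strategies in $\Acal^\eps$ with $c=\chi V$ for which $\pi$, the jumps of $K$ and $\eps K(T)$ are bounded uniformly in $\eps$. If $\|\Ccal(T)\|_{L^2}=O(\sqrt\eps)$, then $v^0-J=\E\int_{[0,T]}G\,d\Ccal+o(\sqrt\eps)$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $\overline g(t,z)=g(t,z_{()})$ is Lipschitz in $z$. By the Neumann condition its gradient is locally Lipschitz on $\{\rho>0\}$. Let $\overline g_n$ be its mollification in $z$ at scale $1/n$. Then $\|\nabla^2\overline g_n\|\le C/\rho$. Indeed, where $\rho\ge C/n$ this follows from \eqref{eqn:estimates}, and elsewhere the gradient bound gives $\|\nabla^2\overline g_n\|\le Cn$. Also $|\partial_t\overline g_n|\le C/\rho$, because averages of $1/\|\cdot\|$ over discs centered at $x\in\R^2$ are at most $C/\|x\|$. Since $Z$ spends no time at ties, Lemma~\ref{lem:multiple} and dominated convergence show that It\^o's formula holds for $\overline g(t,Z)$, with no local time terms.

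Put $\xi=\sigma^\top(\nabla\overline g(t,Z)+(1-\gamma)\pi^*)$, which is bounded, and $\overline c=c/c^*$. Equation \eqref{eqn:HJB} and the first-order condition $(\pi-\pi^*)^\top(\mu-r\mathbf 1_d+a\nabla\overline g-\gamma a\pi^*)=0$ give
\begin{equation}\label{eqn:GN}
\frac{dG}G=-\chi\,dt+\xi^\top dW,\qquad dN=N(\pi-\pi^*)^\top\sigma(dW-\xi\,dt)+\chi(N-\overline c)dt-\eps N_-dK.
\end{equation}
In particular $\sup G$ has all moments. For a concave $C^2$ function $f$ we obtain
\begin{equation}\label{eqn:concave}
\begin{aligned}
d\big(Gf(N)\big)&+G\chi\big(f(N)+f'(N)(\overline c-N)\big)dt\\
&\le d\Mcal+\tfrac12Gf''(N)N^2(\pi-\pi^*)^\top a(\pi-\pi^*)dt-\eps Gf'(N_-)N_-dK,
\end{aligned}
\end{equation}
where $\Mcal$ is a continuous local martingale starting at zero. The inequality comes only from the jumps. For $f=\overline U$ the right-hand side equals $d\Mcal-GN_-^{1-\gamma}d\Ccal$. Taking $f=1$ and $f(x)=x$ shows that $G+\int G\chi\,dt$ is a martingale and that $GN+\int G\chi\overline c\,dt$ is a nonnegative supermartingale.

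Let $J^*$ be the utility of $(\pi^*,c^*)$. Since $e^{-\beta t}(c^*)^{1-\gamma}=G\chi$,
\[
J-J^*=\E\bigg[\int_0^TG\chi\overline U(\overline c)dt+G(T)\overline U(N(T))\bigg]\le\E\bigg[\int_0^\varsigma G\chi\overline U(\overline c)dt+G(\varsigma)\overline U(N(\varsigma))\bigg].
\]
For the inequality we bounded $\overline U$ after time $\varsigma$ by its tangent at $N(\varsigma)$, and used the martingale and supermartingale just found. Using them once more on $[0,\varsigma]$, together with $\overline U(\overline c)\le\overline c-1$, gives the first bound in (a) with $J^*$ in place of $v^0$. In particular $J^*=v^0$.

For the second bound, replace $\overline U(\overline c)$ by the larger quantity $\overline U(N)+U'(N)(\overline c-N)$ and apply \eqref{eqn:concave} with $f=\overline U$. That inequality shows that $\Mcal\ge-C\sup G$ on $[0,\varsigma)$, hence on $[0,\varsigma]$ by continuity. So $\E[\Mcal(\varsigma)]\le0$, and (a) follows.

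In (b) we have $\overline c=N$. By \eqref{eqn:GN}, all moments of $\sup N$ and $\sup N^{-1}$ are bounded uniformly in small $\eps$, and $\sup|\log N|\to0$ in probability. Thus $\Mcal$ is a martingale for $f=\overline U$. Moreover \eqref{eqn:concave} is an equality up to a factor $1+O(\eps)$ on each jump, so
\[
v^0-J=(1+O(\eps))\,\E\int_{[0,T]}GN_-^{1-\gamma}d\Ccal.
\]
Since $\sup G|N^{1-\gamma}-1|\to0$ in $L^2$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Small transaction costs}\label{sec:small}
\subsection{Heuristic discussion}\label{sec:heuristic}
Suppose the investor reacts to an exchange of ranks only once the gap has reached $\delta$. Per unit of local time, she then trades about $1/\delta$ times and is misallocated for a time of order $\delta$. This is the local time accounting of the stop-loss strategy in \cite{carr1990stop}. Both the trades and the misallocation are of order one, so the cost is of order $\eps/\delta+\delta$. It is smallest for $\delta\approx\sqrt\eps$. For a diffusive target the corresponding balance is $\eps/\delta+\delta^2$ \cite{rogers2004why}, which gives the smaller loss $\eps^{2/3}$.

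We therefore expect the leading loss to arise during episodes of width $\sqrt\eps$ and duration $\eps$. On this scale the coefficients are constant, prices hardly move, and the gap is a Brownian motion. If $\kappa_k$ is the best cost per unit of local time in the rescaled problem, wealth effectively leaks at rate $\sqrt\eps\kappa_kd\Lambda_k$. Formally, the HJB equation is unchanged to this order, while the Neumann condition for the value function $v$ becomes $(\partial_{y_k}-\partial_{y_{k+1}})v=2\sqrt\eps\,\kappa_kw\,\partial_wv$.

\subsection{The collision problem}\label{sec:cell}
Let $\Dcal$ be a compact set of data $(a,p)$, with $a$ positive definite and $p\in A$, which contains all values of $(\wt a,\wt\pi^*)$. Fix $k<d$, let $P$ exchange coordinates $k$ and $k+1$, and put $\nu=\mathbf e_k-\mathbf e_{k+1}$. For $(a,p)\in\Dcal$ define
\[
s^2=\nu^\top a\nu,\qquad\ell_+(\theta)=\frac\gamma{2s^2}(\theta-p)^\top a(\theta-p),\qquad\ell_-(\theta)=\ell_+(P\theta),\qquad A_+=A,\quad A_-=PA.
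\]
Let $\ell(z,\cdot)=\ell_\pm$ for $\pm z>0$. Choose $M_0\ge1$ such that, for all data, $|p|\le M_0$ and $\ell_\pm(\theta)\ge\ell_\pm(0)$ whenever $|\theta|\ge M_0$.

An adapted c\`adl\`ag process $\theta$ of finite variation is \emph{feasible} for a real process $\zeta$ if $\theta(t)\in A_\pm$ for a.e.\ $t$ with $\pm\zeta(t)>0$. For a standard Brownian motion $B$ we set
\begin{equation}\label{eqn:kappa}
\kappa_k(a,p)=\lim_{t\to\infty}\frac1{\E|B(t)|}\inf_{\theta\text{ feasible for }B}\E\bigg[\int_0^t\ell(B,\theta)du+\int_{(0,t]}|d\theta|\bigg].
\end{equation}
The normalization is the expected local time of $B$. We show that the limit exists by a Markov chain approximation, in the manner of \cite{kushner2001numerical}, which also produces our strategies.

Take $h>0$, $R\in h\mathbb N$ and $M\ge M_0$, and let $\Bb=\{|\theta|\le M\}$. For integers $m$ put $(\ell_m,A_m)=(\ell_\pm,A_\pm)$ if $\pm m>0$, and put $\ell_0=\frac12(\ell_++\ell_-)$ and $A_0=A_+\cap A_-$. A \emph{buffer rule} consists of $h,R,M$ and maps $\Theta_m:\Bb\to\Bb\cap A_m$ for $|m|h<R$, jointly measurable in $\theta$ and $(k,a,p)$. It is applied to a continuous process $\zeta$ starting at zero, until the time $\tau_R$ at which $|\zeta|$ reaches $R$. We say that $\zeta$ makes a \emph{step} when it reaches a point of $h\mathbb Z$ different from the last one visited. At time zero, and at each step to a point $mh$ with $|m|h<R$, the position $\theta$ is replaced by $\Theta_m(\theta)$. The resulting process is feasible.

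Let $u^\Theta_m(\theta)$ be the expected cost $\int\ell\,dt+\int|d\theta|$ of the rule until $\tau_R$, including the first trade, for a Brownian motion started at $mh$. These functions are bounded, vanish for $|m|h=R$, and satisfy
\begin{equation}\label{eqn:policy}
u_m(\theta)=|\theta'-\theta|+h^2\ell_m(\theta')+\tfrac12\big(u_{m-1}(\theta')+u_{m+1}(\theta')\big)\qquad\text{with }\theta'=\Theta_m(\theta).
\end{equation}
The rule is called \emph{$\eta$-optimal} if $M^2\le\eta R$ and $u_0^\Theta\le(\kappa_k+\eta)R$ on $\Bb$, for all $k$ and all data. Finally, an It\^o process $\zeta$ with $\zeta(0)=0$ is \emph{$\iota$-Brownian} up to a stopping time if, until then, its drift is bounded by $\iota$ and its variance rate is within $\iota$ of one. Constants $C_\eta$ may also depend on $\eta$ and on the rule.

\begin{prop}\label{prop:cell}
The limit \eqref{eqn:kappa} exists and is continuous on $\Dcal$. For every $\eta\in(0,1)$ there is an $\eta$-optimal rule. Moreover, the following hold for all sufficiently small $\iota$, whenever $\zeta$ is $\iota$-Brownian up to a stopping time $\tau'\le\tau_R$.
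\begin{enumerate}[label=\upshape(\alph*)]
\item Any $\eta$-optimal rule applied to $\zeta$ has expected cost at most $(\kappa_k+\eta)R+C_\eta\iota$ on $[0,\tau']$.
\item Let $\Pi(\theta)=\min\{1,(1+\eta-\eta|\theta|/M_0)^+\}\,\theta$. For a suitable $R=R(\eta)$, every $\theta$ which is feasible up to $\tau'$ satisfies
\[
\E\bigg[\int_0^{\tau'}\ell(\zeta,\Pi\theta)dt+\int_{(0,\tau']}|d\theta|\bigg]\ge(\kappa_k-C\eta)R-C_\eta\big(\iota+\Pb(\tau'<\tau_R)\big).
\]
\end{enumerate}
\end{prop}
The proof applies equally with conditional expectations given the initial $\sigma$-field, on which the data may depend.

\begin{proof}
Set $M=M_0(1+1/\eta)$. The map $\Pi$ vanishes outside $\Bb$, takes values in $\Bb$ and preserves $A_\pm$. Writing $\Pi(\theta)=\phi(|\theta|)\theta$, we have $\phi(x)+x|\phi'(x)|\le1+\eta$, so $\Pi$ is $(1+\eta)$-Lipschitz for $|\cdot|$. By convexity and the choice of $M_0$,
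\begin{equation}\label{eqn:retraction}
\ell_\pm(\Pi\theta)\le\ell_\pm(\theta)\qquad\text{for all }\theta\in\R^d\text{ and all data.}
\end{equation}
Choose $h$ so that $h^2\ell_\pm$ are $\eta$-Lipschitz on $\Bb$, and then $R\in h\mathbb N$ with $M^2\le\eta R$. For small $\iota$, It\^o's formula for $\zeta^2$ gives $\E\tau'\le2R^2$.

Consider the Bellman equation obtained by minimizing the right-hand side of \eqref{eqn:policy} over $\theta'\in\Bb\cap A_m$, with $u_m=0$ for $|m|h=R$. Simple random walk leaves a finite interval within a fixed number of steps with positive probability, so a power of the Bellman operator is a contraction. There is thus a unique solution $u\ge0$ which is continuous in $\theta$ and the data. Each $u_m$ is $1$-Lipschitz in $\theta$. A measurable choice of minimizers defines a rule with $u^\Theta=u$.

For $z=(m+x)h\in[-R,R]$ with $x\in[0,1]$, set
\[
\psi(z,\theta)=(1-x)u_m(\theta)+xu_{m+1}(\theta)+h^2x(1-x)\ell(z,\theta).
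\]
This function is $(1+\eta)$-Lipschitz in $\theta\in\Bb$ and vanishes at $z=\pm R$. Between lattice points $\frac12\partial_{zz}\psi=-\ell$. At $mh$ the derivative $\partial_z\psi$ jumps by
\[
\tfrac2h\Big(h^2\ell_m(\theta)+\tfrac12\big(u_{m-1}(\theta)+u_{m+1}(\theta)\big)-u_m(\theta)\Big),
\]
which is nonnegative for $\theta\in A_m$, since $\theta'=\theta$ is then allowed in the Bellman equation.

Let $\theta$ be feasible. We claim that $\theta(t)\in A_m$ for a.e.\ $t<\tau'$ with respect to the local time of $\zeta$ at $mh$. For $m\ne0$ this follows from right-continuity. For $m=0$, right-continuity shows that $\{t<\tau':\theta(t)\notin A_+\}$ is a countable union of intervals on which $\zeta\le0$. The local time of $\zeta$ is continuous in the space variable, so at level zero it does not increase on these intervals. The same argument applies to $A_-$, which proves the claim.

The function $\psi$ is a finite sum of products of a difference of convex functions of $z$ with a Lipschitz function of $\theta$. We may therefore expand $\psi(\zeta,\Pi\theta)$ by the It\^o--Tanaka formula and the product rule. The local time terms are nonnegative by the claim. The terms due to changes in $\theta$ are bounded by $(1+\eta)^2|d\theta|$, as one sees from Riemann--Stieltjes sums. The drift is at least $-\ell(\zeta,\Pi\theta)-C_\eta\iota$. Since $\psi(0,\cdot)\ge u_0(0)-M$, taking expectations yields
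\begin{equation}\label{eqn:cell_lower}
(1+\eta)^2\,\E\bigg[\int_0^{\tau'}\ell(\zeta,\Pi\theta)dt+\int_{(0,\tau']}|d\theta|\bigg]\ge u_0(0)-M-C_\eta\big(\iota+\Pb(\tau'<\tau_R)\big).
\end{equation}

Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits in \eqref{eqn:kappa}, and let $n(t)$ count the episodes of $B$ with threshold $R$. By \eqref{eqn:downcrossing}, $R\,\E n(t)$ differs from $\E|B(t)|$ by at most $R$. Apply \eqref{eqn:cell_lower} with $\iota=0$ to each episode, stopped at $t$, and use \eqref{eqn:retraction}. At most one episode is cut short, so every feasible process costs at least $(1+\eta)^{-2}((u_0(0)-M)\E n(t)-C_\eta)$. Conversely, follow the Bellman rule during episodes, and between them hold $p$ or $Pp$ according to the sign of $B$. This costs at most $(u_0(0)+3M)\E n(t)$. As $M\le\eta R$,
\[
\frac{u_0(0)/R-\eta}{(1+\eta)^2}\le\underline\kappa\le\overline\kappa\le\frac{u_0(0)}R+3\eta.
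\]
Holding zero during episodes with threshold one shows in the same way that $\overline\kappa\le C$. Letting $\eta\to0$, we see that the limit exists and that
\begin{equation}\label{eqn:scheme}
|\kappa_k-u_0(0)/R|\le C\eta\qquad\text{on }\Dcal.
\end{equation}
So $\kappa_k$ is continuous and the Bellman rule is $C\eta$-optimal. As $\eta$ is arbitrary, $\eta$-optimal rules exist. Part (b) follows from \eqref{eqn:cell_lower} and \eqref{eqn:scheme}.

For (a), consider any $\eta$-optimal rule. Suppose it has just moved from $\theta$ to $\theta'$ at $mh$. Let $f$ be the $C^1$ solution of $\frac12f''=-\ell(\cdot,\theta')$ on $[(m-1)h,(m+1)h]$ with boundary values $u^\Theta_{m\pm1}(\theta')$. Then $f\ge0$, $|f'|+|f''|\le C_\eta$, and $f(mh)=u_m^\Theta(\theta)-|\theta'-\theta|$ by \eqref{eqn:policy}. Apply It\^o's formula to $f(\zeta)$ until the next step or $\tau'$, and sum over the steps. This bounds the expected cost by $\sup u_0^\Theta+C_\eta\iota\,\E\tau'$.
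\end{proof}

\subsection{Main theorem}\label{sec:main}
We now turn a buffer rule into a trading strategy. Take episodes with threshold $\delta=R\sqrt\eps$, and define \emph{grid times} by $t_0=0$ and
\[
t_{n+1}=\inf\{t>t_n:\|Z(t)-Z(t_n)\|^2+t-t_n\ge\delta^2\}.
\]
Starting from $\theta(0-)=0$, define target weights $\theta(t)\in\Bb$ as follows.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If no episode is running and $t\in[t_n,t_{n+1})$, then $\theta_i(t)=\wt\pi^*_{\Rcal_i(Z(t))}(t_n,Y(t_n))$.
\item Suppose $t$ lies in an episode $[\tau,\tau^+)$ of a pair $\alpha$, and no other episode meets $[\tau,t]$. Label the stocks by their ranks at time $\tau$, so that $\alpha$ becomes $(k,k+1)$. Then $\theta$ follows the rule with data $(\wt a,\wt\pi^*)(\tau,Y(\tau))$, applied to $Z_\alpha/\sqrt\eps$ and started from $\theta(\tau-)$.
\item In all other cases $\theta(t)=0$.
\end{enumerate}
The \emph{buffer strategy} trades so that $\pi=\theta$ at each grid time and at the start, the steps and the end of each episode. It does not trade in between, and it consumes $c=\chi V$. It liquidates at $T$. As a safeguard, if $\eps K$ has reached one, the next trade is replaced by a final liquidation.

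\begin{theorem}[Square-root law]\label{thm:main}
Let Assumption~\ref{assum:coefficients} hold. For every $\gamma>0$, every nonempty set $I$ of investable ranks and every weak solution of \eqref{eqn:X},
\[
\lim_{\eps\to0}\frac{v^0-v^\eps}{\sqrt\eps}=\Gamma,\qquad\text{where}\qquad\Gamma=\sum_{k=1}^{d-1}\E\bigg[\int_0^TG(t)\,\kappa_k\big(\wt a(t,Y(t)),\wt\pi^*(t,Y(t))\big)d\Lambda_k(t)\bigg]<\infty.
\]
The buffer strategy of an $\eta$-optimal rule is admissible for small $\eps$, and its utility $J^\eps$ satisfies
\begin{equation}\label{eqn:upper}
\limsup_{\eps\to0}\frac{v^0-J^\eps}{\sqrt\eps}\le\Gamma+C\eta.
\end{equation}
\end{theorem}

\begin{remark}
Letting $\eta$ tend to zero slowly with $\eps$ gives strategies which are optimal up to $o(\sqrt\eps)$. Buffer strategies have bounded weights, so the theorem is unchanged if the liquidation value is required to stay positive. To leading order, the costs are equivalent to losing the fraction $\sqrt\eps\,\Gamma/G(0)$ of initial wealth.
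\end{remark}

\begin{proof}
Finiteness of $\Gamma$ is clear, since the $\kappa_k$ are bounded on $\Dcal$. We fix $\eta$, then $\rho_0\in(0,1)$, then a small $\iota<\rho_0/4$, and let $\eps\to0$. We avoid the countably many $\rho_0$ for which some $dL_\alpha$ charges $\{\rho(Z)=\rho_0\}$ with positive probability. Constants $C'$ may depend on $\eta$, the rule and $\rho_0$, but not on $\iota$ or $\eps$.

\medskip\noindent\emph{Step 1: a single episode.}
Consider an episode $[\tau,\tau^+)$ of $\alpha$. With time measured in units of $\eps$, the process $Z_\alpha/\sqrt\eps$ has bounded drift and a variance rate bounded above and below. So the duration of each step has bounded conditional moments. With conditional probability bounded below, a step either goes up or is cut off by $T$, and $2R/h$ consecutive upward steps end the episode. Hence
\begin{equation}\label{eqn:crude}
\E\Big[\big(1+\#\{\text{steps}\}+(\tau^+\wedge T-\tau)/\eps\big)^2\,\Big|\,\Fcal_\tau\Big]\le C_\eta.
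\end{equation}
Call the episode \emph{regular} if $\rho(Z(\tau))>\rho_0$. In this case let $\upsilon$ be the first time $t\ge\tau$ at which $t=T$ or
\[
\|Z(t)-Z(\tau)\|+\sqrt{t-\tau}+\Big|\log\frac{V^*(t)}{V^*(\tau)}\Big|+\Big|\log\frac{G(t)}{G(\tau)}\Big|\ge\iota.
\]
The processes $Z$, $\log V^*$ and $\log G$ have bounded coefficients, so \eqref{eqn:crude} and Doob's inequality give
\begin{equation}\label{eqn:rare}
\Pb(\upsilon<\tau^+\wedge T\,|\,\Fcal_\tau)\le C_\eta\eps/\iota^2.
\end{equation}
On $[\tau,\upsilon]$ all other gaps exceed $\rho_0/2>\delta$ in absolute value. So no episode of another pair is running, and only the two stocks in $\alpha$ can change rank. Label the stocks as in (ii), and let $s$, $\ell$ and $\kappa(\tau)$ refer to the rank $k$ and the data at time $\tau$. The variance rate of $Z_\alpha$ is $\nu^\top\wt a(t,Y)\nu$, whichever of the two stocks is larger. Therefore
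\[
\zeta(t)=Z_\alpha(\tau+\eps t/s^2)/\sqrt\eps
\]
is $C\iota$-Brownian up to the time corresponding to $\upsilon$, for small $\eps$. By \eqref{eqn:modulus},
\begin{equation}\label{eqn:freeze}
\big|\tfrac\gamma2(x-\pi^*)^\top a(x-\pi^*)-s^2\ell(Z_\alpha,x)\big|\le C'\iota\qquad\text{a.e.\ on }[\tau,\upsilon],\text{ for all }|x|\le2M.
\end{equation}

\medskip\noindent\emph{Step 2: the buffer strategy.}
We first ignore the safeguard. The target $\theta$ changes only at trading times, and it gives no weight to stocks with rank outside $I$. Between two trades $Z$ moves by at most $2\delta$, and at most $\delta^2$ units of time pass. So wealth changes by a factor $1+O(M\delta)$, and $|\pi-\theta|\le CM^2\delta$ at all times. At a trade, $V/V_-$ is the unique solution $x$ of $x=1-\eps|x\theta-\pi_-|$, and $x=1+O(M\eps)$. Thus the strategy is admissible for small $\eps$, and at each trade
\begin{equation}\label{eqn:trade}
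K-K_-\le|\theta-\theta_-|+CM^2\delta.
\end{equation}
The trades at times $0$ and $T$ contribute $O(\eps)$ to $\Ccal$. We split the rest into three parts.

The first part $\Ccal_1$ is the displacement cost outside episodes. There $|\pi-\pi^*|\le C_\eta\delta/(\rho(Z)+\delta)$ by \eqref{eqn:modulus}. Lemma~\ref{lem:multiple} and dominated convergence give
\[
\Ccal_1(T)\le C_\eta\delta\int_0^T\frac\delta{\rho(Z)+\delta}\,\frac{dt}{\rho(Z)}=o(\sqrt\eps)\qquad\text{in }L^2.
\]

The second part $\Ccal_2$ comes from trades at grid times that are not the start, a step or the end of an episode. Put $\varrho_n=\rho(Z(t_n))+\delta$. By \eqref{eqn:modulus} and \eqref{eqn:trade}, such a trade at $t_{n+1}$ costs at most $CM^2\eps\delta/\varrho_n$. By It\^o's formula,
\[
\delta^2\le C(t_{n+1}-t_n)+2\int_{t_n}^{t_{n+1}}(Z-Z(t_n))^\top\sigma\,dW\qquad\text{if }t_{n+1}\le T.
\]
Divide by $\varrho_n$ and sum. On $[t_n,t_{n+1}]$ both $\rho(Z)$ and $\|Z-Z(t_n)\|$ are at most $C\varrho_n$. Hence
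\[
\sum_{t_{n+1}\le T}\frac{\delta^2}{\varrho_n}\le C\int_0^T\frac{dt}{\rho(Z)}+\sup_{t\le T}|\Mcal(t)|
\]
for a martingale with $\langle\Mcal\rangle(T)\le C$. By Lemma~\ref{lem:multiple}, $\|\Ccal_2(T)\|_{L^2}\le CM^2\eps/\delta\le C\eta\sqrt\eps$.

The third part $\Ccal_3$ is at most $\sum_\tau\Xi_\tau$. Here the sum runs over the episodes of all pairs, and $\Xi_\tau$ is the displacement cost during the episode plus the cost of the trades at its start, steps and end. By \eqref{eqn:crude}, $\E[\Xi_\tau^2|\Fcal_\tau]\le C_\eta\eps^2$. For each pair the variables $\Xi_\tau-\E[\Xi_\tau|\Fcal_\tau]$ are martingale differences, so Lemma~\ref{lem:count} gives $\|\sum_\tau\Xi_\tau\|_{L^2}=O(\sqrt\eps)$. The total length of the episodes tends to zero, so the largest oscillation of $G$ over an episode tends to zero in $L^2$. Consequently
\[
\E\int G\,d\Ccal_3\le\E\sum_\tau G(\tau)\,\E[\Xi_\tau|\Fcal_\tau]+o(\sqrt\eps).
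\]
In a regular episode, case (ii) applies until $\upsilon$. We bound the cost up to that time by Proposition~\ref{prop:cell}(a), \eqref{eqn:freeze} and \eqref{eqn:trade}. The closing trade changes $\theta$ by at most $2M\le2\eta R$. The conditional expected cost after $\upsilon$ is $o(\eps)$, by \eqref{eqn:crude}, \eqref{eqn:rare} and the Cauchy--Schwarz inequality. So, uniformly over regular episodes,
\[
\E[\Xi_\tau|\Fcal_\tau]\le\eps R\big(\kappa(\tau)+3\eta+C'\iota+o(1)\big).
\]
For the other episodes we use the bound $C_\eta\eps$. Since $\eps R=\sqrt\eps\,\delta$, Lemma~\ref{lem:count} yields
\[
\limsup_{\eps\to0}\frac1{\sqrt\eps}\,\E\int G\,d\Ccal\le\Gamma+C\eta+C'\iota+C_\eta\sum_\alpha\E\int_0^TG1_{\{\rho(Z)\le\rho_0\}}dL_\alpha.
\]
The left-hand side does not depend on $\iota$ or $\rho_0$. We let $\iota\to0$ and then $\rho_0\to0$, which removes the last two terms by Lemma~\ref{lem:multiple}.

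We have also shown that $\|\Ccal(T)\|_{L^2}=O(\sqrt\eps)$. So the safeguard is triggered with probability $O(\eps)$, and it then adds at most a constant to $\Ccal(T)$. This preserves the $L^2$ bound and, by H\"older's inequality, adds $O(\eps^{3/4})$ to $\E\int G\,d\Ccal$. It also ensures that $\eps K(T)\le2$. Lemma~\ref{lem:loss}(b) now gives \eqref{eqn:upper}. In particular $\limsup(v^0-v^\eps)/\sqrt\eps\le\Gamma$.

\medskip\noindent\emph{Step 3: arbitrary strategies.}
Choose $(\varphi,c)\in\Acal^\eps$ with $J\ge v^\eps-\eps$, and let $\varsigma$ be as in Lemma~\ref{lem:loss}(a). By Step 2, $v^0-J\to0$. On $\{\varsigma<T\}$ we have $|\log N(\varsigma)|\ge\iota$, and $\inf G>0$ almost surely. The first bound of Lemma~\ref{lem:loss}(a) therefore gives $\Pb(\varsigma<T)\to0$.

Take $\Pi,M,h,R$ from Proposition~\ref{prop:cell}(b) and its proof, and let $\delta=R\sqrt\eps$. For a regular episode with $\tau<\varsigma$ put $\tau'=\tau^+\wedge\upsilon\wedge\varsigma$. By Step 1 the intervals $(\tau,\tau']$ are disjoint, also for different pairs. On such an interval consider the holdings valued at frozen prices,
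\[
\theta_i(t)=\varphi_i(t)X_i(\tau)/V^*(\tau).
\]
After the time change of Step 1, this process is feasible for $\zeta$. The definitions of $\upsilon$ and $\varsigma$ give
\[
dK\ge e^{-C\iota}|d\theta|\quad\text{and}\quad GN_-^{1-\gamma}\ge e^{-C\iota}G(\tau)\quad\text{on }(\tau,\tau'].
\]
They also give $|\pi_i-\theta_i|\le C\iota|\theta_i|$ on $[\tau,\tau')$. Since $\Pi$ is Lipschitz with bounded support, $|\Pi\pi-\Pi\theta|\le C_\eta\iota$. By \eqref{eqn:retraction}, applied with the current data, replacing $\pi$ by $\Pi\pi$ does not increase the displacement cost. Together with \eqref{eqn:freeze}, this shows that
\[
\tfrac\gamma2(\pi-\pi^*)^\top a(\pi-\pi^*)\ge s^2\ell(Z_\alpha,\Pi\theta)-C'\iota\qquad\text{a.e.\ on }(\tau,\tau').
\]
Proposition~\ref{prop:cell}(b) now gives
\[
\E\bigg[\int_{(\tau,\tau']}GN_-^{1-\gamma}d\Ccal\,\bigg|\,\Fcal_\tau\bigg]\ge\eps R\,G(\tau)\Big(\kappa(\tau)-C\eta-C'\iota-C'\,\Pb(\tau'<\tau^+|\Fcal_\tau)\Big).
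\]
If $\tau'<\tau^+$, then $\upsilon<\tau^+\wedge T$ or $\tau<\varsigma<\tau^+$. The first event is controlled by \eqref{eqn:rare}. The second occurs for at most one episode of each pair, so its total contribution is $O(\eps)$.

We sum over the episodes and use the second bound of Lemma~\ref{lem:loss}(a). The restriction $\tau<\varsigma$ disappears in the limit, because $\Pb(\varsigma<T)\to0$ and $\delta\sum_\tau G(\tau)$ is bounded in $L^2$. By Lemma~\ref{lem:count},
\[
\liminf_{\eps\to0}\frac{v^0-v^\eps}{\sqrt\eps}\ge\sum_{k=1}^{d-1}\E\int_0^TG\,\kappa_k(\wt a,\wt\pi^*)1_{\{\rho(Z)>\rho_0\}}d\Lambda_k-C\eta-C'\iota.
\]
Letting $\iota\to0$, then $\rho_0\to0$ and then $\eta\to0$, and using Lemma~\ref{lem:multiple}, we obtain the lower bound $\Gamma$.
\end{proof}

\section{Explicit solutions}\label{sec:explicit}
For any data, \eqref{eqn:scheme} approximates $\kappa_k$ by a Bellman equation. We now give explicit bounds, which are exact in several cases. Throughout, $(a,p)\in\Dcal$ and $\Delta=|p_k-p_{k+1}|$. If $\Delta=0$, then holding $p$ is feasible and free, so $\kappa_k=0$. This includes the case $k,k+1\notin I$. We assume from now on that $\Delta>0$.

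\subsection{A scalar problem}
Let $\lambda,\omega_+\in(0,\infty)$ and $\omega_-\in(0,\infty]$. Consider the analogue of \eqref{eqn:kappa} for a real process $x$ with cost
\[
\lambda|dx|+\tfrac{\omega_+}2(1-x)^21_{\{B>0\}}dt+\tfrac{\omega_-}2x^21_{\{B<0\}}dt.
\]
The case $\omega_-=\infty$ stands for the constraint that $x=0$ when $B<0$. For a level $l\in(0,1)$ put
\[
q_+=\omega_+(1-l),\qquad q_-=\omega_-l,\qquad\phi(l)=\sqrt{2\lambda}\,\Big(\frac1{q_+}+\frac1{q_-}\Big)^{-1/2},\qquad z_\pm(l)=\frac{\phi(l)}{q_\pm}.
\]
The function $z_+$ is increasing and $z_-$ is nonincreasing. The \emph{band policy} moves $x\in[0,1]$ as little as possible subject to $x\ge l$ when $B\ge z_+(l)$ and $x\le l$ when $B\le-z_-(l)$. We prove that it is optimal by slicing the problem into two-state switching problems, as in \cite{guo2008connections}. Each of these has a hysteresis solution of the kind familiar from \cite{dixit1989entry}.

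\begin{lem}\label{lem:scalar}
The optimal rate is $\Phi(\lambda,\omega_+,\omega_-)=\int_0^1\phi(l)dl$, and the band policy attains it. If the band is enforced only at time zero and at steps on $h\mathbb Z$, the expected cost until $\tau_R$ is at most $(\Phi+\overline\omega h)R+2\lambda$, where $\overline\omega$ is the sum of those of $\omega_\pm$ which are finite.
\end{lem}
\begin{proof}
Let $x^l$ be the right-continuous version of $1_{\{x>l\}}$. By the coarea formula, the cost of $x$ is at least the integral over $l\in(0,1)$ of
\begin{equation}\label{eqn:level}
\lambda|dx^l|+q_+(1-x^l)1_{\{B>0\}}dt+q_-x^l1_{\{B<0\}}dt,
\end{equation}
with equality if $x$ takes values in $[0,1]$. Suppose $\omega_-<\infty$ and define
\[
f(z)=\lambda-q_+\big((z_+-z)^+\big)^2\quad(z\ge0),\qquad f(z)=-\lambda+q_-\big((z+z_-)^+\big)^2\quad(z\le0).
\]
Since $q_+z_+=q_-z_-=\phi$ and $q_+z_+^2+q_-z_-^2=2\lambda$, this is a $C^1$ function with $|f|\le\lambda$. Apply the product rule to $f(B)x^l$, up to a fixed time or up to $\tau_R$. If the expected cost is finite, we find that
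\begin{equation}\label{eqn:calibration}
\E\bigg[\int f(B)dx^l+\int\Big(q_+(1-x^l)1_{(0,z_+)}(B)+q_-x^l1_{(-z_-,0)}(B)\Big)dt\bigg]
\end{equation}
differs from $q_+\E\int1_{(0,z_+)}(B)dt$ by at most $2\lambda$. If $\omega_-=\infty$, take $f=-\lambda$ on $(-\infty,0]$ and drop the terms with $q_-$. The kink at zero contributes nothing, because $x^l$ vanishes a.e.\ with respect to the local time there, as in the proof of Proposition~\ref{prop:cell}.

The expected cost \eqref{eqn:level} dominates \eqref{eqn:calibration}. The two are equal for the band policy, under which $x^l$ switches on at $z_+$ and off at $-z_-$. By the occupation times formula, $q_+\E\int_0^t1_{(0,z_+)}(B)du$ is at most $\phi(l)\E|B(t)|$, and the ratio tends to one. Integrating over $l$ proves the first claim.

On the lattice, $x^l$ still switches on only where $f=\lambda$ and off only where $f=-\lambda$. Additional running cost arises only while $B$ is in $[z_+,z_++h]$ or $[-z_--h,-z_-]$. The expected local times at $\tau_R$ are at most $R$, which gives the second claim.
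\end{proof}
Direct integration gives $\Phi(\lambda,\omega,\omega)=\frac{\boldsymbol\pi}8\sqrt{2\lambda\omega}$ and $\Phi(\lambda,\omega,\infty)=\frac23\sqrt{2\lambda\omega}$.

\subsection{Collisions between investable ranks}
\begin{prop}\label{prop:interior}
Let $k,k+1\in I$. Then
\begin{equation}\label{eqn:interior}
\frac2{s\,(\nu_I^\top(a_I)^{-1}\nu_I)^{1/2}}\cdot\frac{\boldsymbol\pi}4\sqrt\gamma\,\Delta^{3/2}\le\kappa_k(a,p)\le\frac{\boldsymbol\pi}4\sqrt\gamma\,\Delta^{3/2}.
\end{equation}
The bounds coincide if $a_I$ is invariant under exchanging $k$ and $k+1$. If $a_I$ is diagonal, then
\begin{equation}\label{eqn:diagonal}
\kappa_k(a,p)=\frac{2\sqrt{2\gamma}\,\Delta^{3/2}}s\int_0^1\Big(\frac1{a_{kk}(1-l)}+\frac1{a_{k+1,k+1}\,l}\Big)^{-1/2}dl.
\end{equation}
\end{prop}
\begin{proof}
On the segment $\theta=xp+(1-x)Pp$, problem \eqref{eqn:kappa} is the scalar problem with $\lambda=2\Delta$ and $\omega_\pm=\gamma\Delta^2$. This gives the upper bound. For any $\theta\in A$ put $x=\frac12+\nu^\top\theta/(2\nu^\top p)$. Then $|d\theta|\ge2\Delta|dx|$, and the Cauchy--Schwarz inequality gives
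\[
\ell_+(\theta)\ge\tfrac\omega2(1-x)^2,\qquad\ell_-(\theta)\ge\tfrac\omega2x^2,\qquad\text{where}\quad\omega=\frac{4\gamma\Delta^2}{s^2\,\nu_I^\top(a_I)^{-1}\nu_I}.
\]
This gives the lower bound. Under the stated invariance $\nu_I$ is an eigenvector of $a_I$, so the first factor in \eqref{eqn:interior} equals one.

If $a_I$ is diagonal, the cost is a sum over coordinates, and all but $\theta_k$ and $\theta_{k+1}$ can be held at their targets. Write $\theta_k=xp_k+(1-x)p_{k+1}$. Then $x$ faces the scalar problem with $\lambda=\Delta$, $\omega_+=\gamma\Delta^2a_{kk}/s^2$ and $\omega_-=\gamma\Delta^2a_{k+1,k+1}/s^2$. The same holds for $\theta_{k+1}$ with $-B$ in place of $B$.
\end{proof}

In both exact cases Lemma~\ref{lem:scalar} also identifies the buffer rule. Take $M=2M_0$, move the initial position onto the segment or square used above, and enforce the band at each step. This rule is $\eta$-optimal for small $h$ and large $R$, so Theorem~\ref{thm:main} applies to it. In the invariant case it reads as follows, where $z$ is the gap between the two log-capitalizations. \emph{During an episode, shift just enough wealth between the two stocks to keep each weight within}
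\[
\frac{4\eps\Delta}{4\eps+\gamma\Delta z^2}
\]
\emph{of the frictionless fraction for its current rank.} By comparison, suppose the swap must be made in one piece. This is the switching problem \eqref{eqn:level} with $q_\pm=\gamma\Delta^2/2$, whose optimal rate $\sqrt\gamma\Delta^{3/2}$ is larger by the factor $4/\boldsymbol\pi$.

\subsection{The edge of an open market}
\begin{prop}\label{prop:edge}
Suppose exactly one of the ranks $k,k+1$ belongs to $I$, and call it $m$, so that $\Delta=|p_m|$. Then
\[
\frac{4\sqrt{2\gamma}\,\Delta^{3/2}}{3s}\big((a_I)^{-1}\big)_{mm}^{-1/2}\le\kappa_k(a,p)\le\frac{4\sqrt{2\gamma}\,\Delta^{3/2}}{3s}\,a_{mm}^{1/2}.
\]
The bounds coincide if rank $m$ is uncorrelated with the other ranks in $I$.
\end{prop}
\begin{proof}
Let $m'$ be the other rank. Feasibility forces $\theta_m=0$ when $B<0$ and $\theta_{m'}=0$ when $B>0$. If the remaining coordinates are held at their targets, then $\theta_m/p_m$ and $\theta_{m'}/p_m$ face separate scalar problems, driven by $B$ and $-B$. Both have $\lambda=\Delta$, $\omega_+=\gamma\Delta^2a_{mm}/s^2$ and $\omega_-=\infty$. This gives the upper bound. For any $\theta\in A$ we have $(\theta-p)^\top a(\theta-p)\ge(\theta_m-p_m)^2/((a_I)^{-1})_{mm}$, which gives the lower bound in the same way.
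\end{proof}

In the exact case the band again yields $\eta$-optimal rules. \emph{A stock is sold in full when it reaches the edge of the open market. During an episode, the stock inside is bought just enough to keep its weight within $2s^2\eps/(\gamma a_{mm}z^2)$ of $p_m$.} For $p_m<0$, purchases and sales are interchanged. In particular no position is opened before the gap reaches $s\sqrt{2\eps/(\gamma a_{mm}\Delta)}$.

\subsection{First-order models}
Let $\wt\mu$ and $\wt\sigma$ be constant. Then we may take $g$ independent of $y$, and we recover the fractions of \cite[Section~4]{itkin2025consumption},
\[
\wt\pi^*_I=\tfrac1\gamma(\wt a_I)^{-1}(\wt\mu-r\mathbf 1_d)_I,\qquad\wt\pi^*_k=0\quad\text{for }k\notin I.
\]
The rates $\kappa_k=\kappa_k(\wt a,\wt\pi^*)$ are constants. Let $\overline b$ be the average of $\wt b_1,\dots,\wt b_d$ and put $\overline\lambda_k=2\sum_{l\le k}(\overline b-\wt b_l)$. In stable models these are the long-run collision rates \cite{banner2005atlas,ichiba2011hybrid}.

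\begin{cor}\label{cor:first_order}
In a first-order model, $\Gamma>0$ unless $\wt\pi^*_1=\dots=\wt\pi^*_d$. If $\gamma=1$ and $\overline\lambda_k\ge0$ for all $k$, then
\[
\lim_{T\to\infty}\lim_{\eps\to0}\frac{v^0-v^\eps}{T\sqrt\eps}=\sum_{k=1}^{d-1}\overline\lambda_k\kappa_k.
\]
\end{cor}
\begin{proof}
If $\wt\pi_k^*\ne\wt\pi^*_{k+1}$, then $\kappa_k>0$ by Propositions~\ref{prop:interior} and~\ref{prop:edge}. A uniformly elliptic It\^o process with bounded coefficients stays close to any given continuous path from its starting point with positive probability \cite[Section~I.8]{bass1998diffusions}. Choose a path along which the stocks in ranks $k$ and $k+1$ cross while $\rho>0$. A gap accumulates local time as soon as it hits zero, so $\Pb(\Lambda_k(T)>0)>0$. Hence $\Gamma>0$.

For the second claim let $\overline Z$ be the average of the $Z_i$, which has drift $\overline b$. Summation by parts gives
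\[
2\sum_{l=1}^d(Y_l-\overline Z)(\wt b_l-\overline b)=-\sum_{k=1}^{d-1}\overline\lambda_k(Y_k-Y_{k+1})\le0.
\]
So It\^o's formula yields $\E\|Z(t)-\overline Z(t)\mathbf 1_d\|^2\le C(1+t)$, with $C$ independent of $T$. Summing \eqref{eqn:ranked} over the first $k$ ranks then gives $\E\Lambda_k(t)=\overline\lambda_kt+O(1+\sqrt t)$. Since $G(t)=1+\int_t^Te^{-\beta u}du$, we have
\[
\Gamma=\sum_{k=1}^{d-1}\kappa_k\bigg(\E\Lambda_k(T)+\int_0^Te^{-\beta t}\,\E\Lambda_k(t)dt\bigg),
\]
and the claim follows from Theorem~\ref{thm:main}.
\end{proof}

As an example, take the Atlas model, in which $\wt a=\sigma_0^2\,\mathrm{Id}$, $\wt b_k=0$ for $k<d$ and $\wt b_d=d\,\overline b>0$. For an unconstrained logarithmic investor only the last pair of ranks contributes, and the limit in Corollary~\ref{cor:first_order} equals
\[
\frac{\boldsymbol\pi}2\,(d-1)\,\overline b\,\Big(\frac{d\,\overline b}{\sigma_0^2}\Big)^{3/2}.
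\]

\end{document}
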